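# The optimal constant in Nemirovski's inequality

Claude

*Autonomous unpublished manuscript*

*Matching bounds for independent sums, martingales and online filters*

## Abstract

Guarantees in high-dimensional learning often rest on a second-moment bound for sums of random vectors in the maximum norm. Nemirovski's inequality provides one with a constant of about $2e\log d$, while the known lower bound is about $2\log d$. This paper closes the gap. The best constant is $2\log d-\log\log d+O(1)$ for independent summands and $2\log d+3\log\log d+O(1)$ for martingales, including matrix martingales. The second expression is also the minimax constant of online filtering in the $\ell_1$ norm, and an explicit algorithm achieves it. The bounded remainders are not identified.

## 1 Introduction

Learning with many features is possible largely because the maximum of $d$ noisy coordinates grows only logarithmically in $d$. A standard form of this fact is the inequality of Nemirovski (2000),

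$$
\mathbb E\Big\|\sum_{i=1}^n X_i\Big\|^2\le K\sum_{i=1}^n\mathbb E\|X_i\|^2, \tag{1}
$$

where $\|\cdot\|$ is the maximum norm on $\mathbb R^d$ and the $X_i$ are independent and centered, or are martingale differences. It requires only second moments, and its uses range from the lasso (Homrighausen and McDonald, 2013) to $Q$-learning (Kar et al., 2026).

Dümbgen et al. (2010) compared three proofs in search of the best $K$. They obtained $2e\log d-e$ for $d\ge3$, and showed that $(2-o(1))\log d$ is necessary. They reach the leading constant $2$ for symmetric independent summands, but symmetrization multiplies it by four. The constant $2e$ also appears in the $p$-norm Perceptron (Grove et al., 2001; Gentile, 2003) and the $p$-norm filter (Kivinen et al., 2006), and the recent analysis of Kar et al. still uses $2e\log(2d)$. To our knowledge, the correct leading constant has remained open for both kinds of summands. We show that it is $2$, and determine each best constant up to an additive $O(1)$.

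## 2 The potential framework

Nemirovski's argument replaces the squared maximum by a smooth function and follows it along the partial sums. Juditsky and Nemirovski (2008) develop this method for martingales and matrices, and Foster et al. (2018) describe the general correspondence between such functions, martingale inequalities and online algorithms. We need four ingredients.

- **A norm.** We use the maximum norm on $\mathbb R^d$ or the operator norm on real symmetric $d\times d$ matrices. Vectors are identified with diagonal matrices.

- **A class of summands.** The least constants in (1), over all $n$ and all square-integrable summands, are $K_{\rm ind}$ for independent centered vectors, $K_{\rm mart}$ for vector martingale differences, and $K_{\rm op}$ for matrix martingale differences. We write $K_{\rm dy}$ for the constant of *dyadic* vector sequences $X_i=\varepsilon_iv_i(\varepsilon_1,\dots,\varepsilon_{i-1})$, where the $\varepsilon_i$ are independent fair signs. Thus $K_{\rm dy}\le K_{\rm mart}\le K_{\rm op}$.

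- **A potential.** This is a differentiable function $U$ satisfying
$$
U(0)=0,\qquad U(x)\ge\|x\|^2,\qquad U(x+y)\le U(x)+\langle\nabla U(x),y\rangle+K\|y\|^2. \tag{2}
$$
Summing the last inequality along a martingale gives (1), because the linear terms have mean zero. The classical choice is $\|x\|_p^2$ with $p=2\log d$.

- **An online filter.** In round $t$, a deterministic learner sees $x_t\in[-1,1]^d$, predicts $\hat y_t\in\mathbb R$, and then sees $y_t\in\mathbb R$. Let $K_{\rm filt}$ be the infimum of those $K$ for which some learner guarantees
$$
\sum_{t\le n}(\langle u,x_t\rangle-\hat y_t)^2\le\sum_{t\le n}(\langle u,x_t\rangle-y_t)^2+K\|u\|_1^2 \tag{3}
$$
for all data, all $n$ and all $u\in\mathbb R^d$. This is the criterion of Kivinen et al. (2006). Its Euclidean version was solved by Hassibi et al. (1996).

Throughout, $d\ge3$ and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants implied by $O(\cdot)$ are also absolute.

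## 3 The martingale upper bound

The soft maximum $\tau\log\sum_j2\cosh(x_j/\tau)$ dominates $\|x\|$, equals $\tau\log(2d)$ at the origin, and has second derivative at most $\|y\|^2/\tau$ in direction $y$. Tuning the temperature $\tau$ gives the familiar bound

$$
\Big(\mathbb E\Big\|\sum_iX_i\Big\|\Big)^2\le2\log(2d)\sum_i\mathbb E\|X_i\|^2 .
$$

To move the square inside the expectation, we let each point choose its own scale. A data-dependent scale also appears in NormalHedge (Chaudhuri et al., 2009). In place of the exponential we use an approximate self-similar solution of the backward heat equation, in the tradition of Davis (1976) and Harvey et al. (2020).

Define

$$
f(u)=\sum_{k\ge2}c_ku^k,\qquad c_2=\frac13,\qquad c_k=\frac{2^k(k-2)!}{(2k)!}\quad(k\ge3),
$$

and put $\varphi(z)=f(z^2)$. With $c_0=c_1=0$, the coefficient of $z^{2k}$ in $\varphi''-z\varphi'+2\varphi$ is $(2k+2)(2k+1)c_{k+1}-(2k-2)c_k$. It vanishes for $k\ge3$, which leaves

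$$
\varphi''(z)-z\varphi'(z)+2\varphi(z)=4z^2-\tfrac13z^4\le12. \tag{4}
$$

Let $\bar K>0$ solve $f(\bar K)=6d$, and set $\lambda=1/f'(\bar K)$ and $a=\bar K-6d\lambda$. Since $uf'(u)\ge2f(u)$ for $u\geq0$, we have $a\ge\bar K/2>0$. For a symmetric matrix $x$, the potential is

$$
U(x)=\inf_{t>0}\Psi(x,t),\qquad \Psi(x,t)=at+\lambda t\operatorname{tr}\varphi(x/\sqrt t). \tag{5}
$$

We verify (2) with $K=\bar K$. Clearly $U(0)=0$ and $U(rx)=r^2U(x)$. The convex function $f$ lies above its tangent at $\bar K$, which says that $a+\lambda f(u)\ge u$ for $u\ge0$. Hence

$$
\Psi(x,t)\ge t\big(a+\lambda f(\|x\|^2/t)\big)\ge\|x\|^2 .
$$

For the smoothness condition, let $x$ have eigenvalues $\mu_i$, and write $y$ in an eigenbasis of $x$. For even $m\ge2$ and $0\le r\le m$, the weighted AM–GM inequality gives

$$
\operatorname{tr}(x^ryx^{m-r}y)=\sum_{i,j}\mu_i^r\mu_j^{m-r}y_{ij}^2\le\sum_i\mu_i^m(y^2)_{ii}\le\|y\|^2\operatorname{tr}x^m .
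$$

The second derivative of $\operatorname{tr}x^{2k}$ in direction $y$ is $2k\sum_{r=0}^{2k-2}\operatorname{tr}(x^ryx^{2k-2-r}y)$. Since all $c_k$ are nonnegative,

$$
D_x^2\Psi(x,t)[y,y]\le\lambda\|y\|^2\operatorname{tr}\varphi''(z),\qquad z=x/\sqrt t. \tag{6}
$$

If $x\ne0$, then $\partial_t^2\Psi>0$, and $\Psi\to\infty$ as $t\to0$ or $t\to\infty$. The minimizer $t(x)$ is therefore unique, and it is smooth by the implicit function theorem. The condition $\partial_t\Psi=0$ reads

$$
\lambda\operatorname{tr}\big(z\varphi'(z)-2\varphi(z)\big)=2a .
$$

Combining this with (4) and (6) at $t=t(x)$ gives

$$
D^2U(x)[y,y]=D_x^2\Psi[y,y]-\frac{(\partial_tD_x\Psi[y])^2}{\partial_t^2\Psi}\le(2a+12d\lambda)\|y\|^2=2\bar K\|y\|^2 .
$$

By homogeneity, $U$ is continuously differentiable at the origin as well. Integrating along a segment proves (2).

It remains to estimate $\bar K$. The bound $\binom{2k}{k}\le4^k/\sqrt{\pi k}$ gives $2^kc_k\ge\sqrt\pi\,k^{-3/2}/k!$ for $k\ge2$. Let $P$ be Poisson with mean $w\ge3$, so that $p=\mathbb P(P\ge2)>0.8$ and $\mathbb E[P\mid P\ge2]\le w/p$. By Jensen's inequality,

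$$
f(2w)\ge\sqrt\pi\,e^w\,\mathbb E[P^{-3/2};P\ge2]\ge\sqrt\pi\,p^{5/2}e^ww^{-3/2}\ge e^ww^{-3/2}.
$$

Take $l=\log(6d)$ and $w=l+\frac32(\log l+1)$. Then $3\le w\le\frac52l$, so $f(2w)\ge6d\,(el/w)^{3/2}\ge6d$. Thus $\bar K\le2w$, and we arrive at

$$
\boxed{K_{\rm mart}\le K_{\rm op}\le\bar K\le2\log(6d)+3\log\log(6d)+3.} \tag{7}
$$

This is smaller than $2e\log d-e$ for every $d\ge100$.

## 4 The martingale lower bound

To match (7), we build a martingale whose lifetime doubles each time a fair coin is won. Coordinates of intermediate height bet on these coins. After a long run of wins, the chance that a coordinate is very high exceeds the Gaussian value by a factor of order $\log d$. After the first loss, we wait for a high coordinate and stop. We may assume that $d$ is large, and we write $\ell=2\log d$ and $K=K_{\rm dy}$.

**Continuous time.** Following Pisier (1975) and Burkholder (1984), define

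$$
F(x)=\sup\ \mathbb E\Big[\Big\|x+\sum_iX_i\Big\|^2-K\sum_i\|X_i\|^2\Big],
$$

where the supremum runs over finite dyadic sequences. This function is convex and satisfies $\|x\|^2\le F(x)\le K\|x\|^2$. The upper bound follows by applying (1) to $\varepsilon_0x,\varepsilon_0X_1,\varepsilon_0X_2,\dots$. Taking a first step $\pm y$ and continuing almost optimally gives

$$
F(x+y)+F(x-y)\le2F(x)+2K\|y\|^2 .
$$

Convolve $F$ with a smooth symmetric density supported in $[-\epsilon,\epsilon]^d$. The result satisfies $F_\epsilon\ge F$, $F_\epsilon(0)\le K\epsilon^2$, and $D^2F_\epsilon[\sigma,\sigma]\le2K$ for every sign vector $\sigma$.

Let $B,W_1,\dots,W_d$ be independent Brownian motions, and consider

$$
M(1)=0,\qquad dM_j=\rho_j\,dB+\sqrt{1-\rho_j^2}\,dW_j,
$$

with predictable $\rho_j\in[0,1]$. The instantaneous covariance of $M$ is the average of $\sigma\sigma^\top$ over independent signs $\sigma_j$ with means $\rho_j$. By Itô's formula, the drift of $F_\epsilon(M)$ is therefore at most $K$. Localization, Fatou's lemma and $\epsilon\to0$ give, for every bounded stopping time $\tau\ge1$,

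$$
\mathbb E\|M(\tau)\|^2\le K\,\mathbb E\tau. \tag{8}
$$

**The coins and the bets.** Stage $k\ge0$ consists of the times $2^k(1+s)$ with $0\le s<1$. Within it, put

$$
B_k(s)=\frac{B(2^k(1+s))-B(2^k)}{2^{k/2}},\qquad v(s)=\frac{s}{1-s},\qquad Y(s)=\int_0^s\frac{dB_k(r)}{1-r}-\frac{v(s)}2 .
$$

On the clock $v$, the process $Y$ is a Brownian motion with drift $-1/2$. The stage is *won* if $Y$ reaches $\log2$, which happens with probability $1/2$, independently across stages. Let $N$ be the first stage that is lost.

For a won stage, let $H_k$ be the maximum of $\max(v,-Y)$ up to the hitting time. Conditionally on winning, $Y$ has drift $+1/2$ until that time. Hence $\mathbb E[H_k\mid\text{win}]\le2\log2+1$.

Coordinate $j$ enters stage $k$ at *height* $z=2^{-k/2}M_j(2^k)$. It bets if $k\le N$ and $100\le z\le\sqrt\ell/4$. Betting means that

$$
\rho_j=\frac1{z(1-s)}
$$

until the first time that $Y=\log2$, $Y=-z^{1/4}$, or $v=z^{1/4}$. Up to that time, $\rho_j\le(1+z^{1/4})/z\le1$. In all other situations $\rho_j=0$. Let $G$ and $V$ be the values of $Y$ and $v$ when the bet ends, with $G=V=0$ if there is no bet.

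Given $B$, the coordinates are independent and identically distributed, and the heights $z_k$ of one coordinate form a Markov chain. A step is $z'=(z+\Delta)/\sqrt2$, where $\Delta$ is standard normal without a bet. With a bet,

$$
\Delta\sim\mathcal N\Big(\frac{G+V/2}{z},\ 1-\frac V{z^2}\Big),\qquad |G|,V\le z^{1/4}. \tag{9}
$$

In both cases the mean lies in $[-1,1]$ and the variance in $[1/2,1]$. Induction gives $\mathbb E[|z_k|\mid B]\le5$. Markov's inequality and one more Gaussian step show that, for $k\ge1$, the conditional density of $z_k$ is at least $c$ on $[100,625]$.

**The density after a run of wins.** For $z\ge100$, write $z'=\sqrt2z+g$, so that $\Delta=z+\sqrt2g$. With $r=(V/2-G)/z$, expanding the square in (9) gives the transition density

$$
p(z,z')=\frac1{\sqrt{\pi(1-V/z^2)}}\exp\Big(\frac{z^2-z'^2}2+G+\frac{g^2}2-\frac{(\sqrt2g+r)^2}{2(1-V/z^2)}\Big).
$$

Here $|r|\le2z^{-3/4}$ and $V/z^2\le z^{-7/4}$. Writing $\phi$ for the standard normal density, we obtain

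$$
p(z,z')\ge\sqrt2\,\phi(g)\exp\Big(\frac{z^2-z'^2}2+G-Cz^{-1/2}\Big)\qquad\text{if }|g|\le z^{1/4}. \tag{10}
$$

Let $m$ be the largest integer with $400\cdot2^{m/2}\le\sqrt\ell$, and suppose that $N=n>m$. Fix $x\in[\sqrt\ell/2,\sqrt\ell]$. Consider the height paths $y_0,\dots,y_m$ at stages $n-m,\dots,n$ that satisfy

$$
y_m=x,\qquad y_{i+1}=\sqrt2y_i+g_i,\qquad |g_i|\le2^{i/8}.
$$

We have $2^{-m/2}x\in[200,566]$ and $\sum_{i\ge0}2^{-(i+1)/2}2^{i/8}<4$. Thus $100\le2^{-i/2}y_i\le625$, and (10) applies at every step.

Along such a path, the coordinate bets whenever $i\le m-6$. A bet at step $i$ ends with $G=\log2$ if $H_{n-m+i}<2^{i/8}$, and it always ends with $G\ge-5\cdot2^{i/8}$. The sum of the values of $G$ is therefore at least $(m-5)\log2-D$, where

$$
D=6\sum_{i<m}2^{i/8}\,\mathbf 1\{H_{n-m+i}\ge2^{i/8}\}.
$$

The quantity $D$ does not depend on the path. Given $N=n$, the variables $H_k$ with $k<n$ have a common law with bounded mean. Summing geometric series gives

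$$
D\le C\ell^{1/8},\qquad \mathbb E[D\mid N=n]\le C. \tag{11}
$$

Multiply the bounds (10) and integrate over the paths. The quadratic terms telescope, and $\sum_iy_i^{-1/2}\le C$. Changing variables from $(y_0,\dots,y_{m-1})$ to $(g_0,\dots,g_{m-1})$ cancels the factor $2^{m/2}$. The Gaussian probabilities of $|g_i|\le2^{i/8}$ have a positive infinite product, and $2^m\ge c\ell$. Hence the density of $z_n$ given $B$ satisfies

$$
p_n(x\mid B)\ge c\,\ell\,e^{-D}e^{-x^2/2},\qquad \sqrt\ell/2\le x\le\sqrt\ell. \tag{12}
$$

**The stopping time.** On $\{N=n\}$, set $R_j(t)=2^{-n/2}M_j(2^nt)$ and $\kappa=\ell+3\log\ell-2D$, taking $D=0$ if $n\le m$. Define

$$
T=\inf\Big\{t\in[2,3):\ \|R(t)\|^2\ge t\big(\kappa+4\log(3-t)\big)\Big\},\qquad \tau=2^nT .
$$

Both $D$ and the event $\{N=n\}$ are known at time $2^{n+1}$, so $\tau$ is a stopping time. The threshold eventually reaches zero, so $L=-\log(3-T)$ lies in $[0,\kappa/4]$.

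Let $n>m$ and $\ell^{-1/4}\le\delta\le1/3$. Put $\kappa_\delta=\kappa+4\log(3\delta)$, which is $(1+o(1))\ell$ uniformly by (11). If some coordinate meets the curve $\sqrt{\kappa_\delta t}$ during $I=[3-3\delta,3-\delta]$, then $T\le3-\delta$.

Consider the heights $x>0$ with

$$
3-\tfrac52\delta\le\kappa_\delta/x^2\le3-\tfrac32\delta .
$$

They form an interval of length at least $c\delta\sqrt\ell$ inside the range of (12). A coordinate with $z_n=x$ places no further bets. Given $B$, its rescaled path is therefore a Brownian motion started at $x$ at time $1$.

Give this Brownian motion drift $x$. Its mean $xt$ is below the curve at the left end of $I$ and above it at the right end, in both cases by at least $c\delta\sqrt\ell\ge c\ell^{1/4}$. So it meets the curve in $I$ with probability at least $1/2$. At the first meeting time $S\in I$, the likelihood ratio of the original law to the drifted law is

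$$
\exp\Big(\frac{x^2}2-x\sqrt{\kappa_\delta S}+\frac{x^2S}2\Big)\ge\exp\Big(\frac{x^2-\kappa_\delta}2\Big).
$$

Integrating against (12), each coordinate meets the curve with conditional probability at least

$$
c\,\delta\,\ell^{3/2}e^{-D-\kappa_\delta/2}\ge\frac{c}{d\,\delta}.
$$

Conditional independence gives $\mathbb P(T>3-\delta\mid B)\le e^{-c/\delta}$, and therefore

$$
\mathbb E[L\mid B]\le\log3+\int_0^\infty e^{-ce^u}du+\ell e^{-c\ell^{1/4}}\le C .
$$

By construction, $\|M(\tau)\|^2\ge\tau(\ell+3\log\ell-2D-4L)$. Using (11) and $2\le T\le3$, we conclude that for every $n>m$,

$$
\mathbb E\big[\|M(\tau)\|^2;N=n\big]\ge(\ell+3\log\ell-C)\,\mathbb E[\tau;N=n].
$$

Since $\mathbb P(N=n)=2^{-n-1}$, every term $\mathbb E[\tau;N=n]$ lies in $[1,3/2]$. Apply (8) to the bounded stopping time that equals $\tau$ if $N<\bar n$ and $2^{\bar n}$ otherwise. The event $\{N\ge\bar n\}$ contributes $1$ to its mean, and the stages $n\le m$ contribute at most $\frac32(m+1)$. Both contributions become negligible as $\bar n\to\infty$, so $K\ge\ell+3\log\ell-C$. Together with (7), this gives

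$$
\boxed{K_{\rm dy},\ K_{\rm mart},\ K_{\rm op}=2\log d+3\log\log d+O(1).} \tag{13}
$$

## 5 The independent sum bound

Independent summands allow a smaller constant. To avoid symmetrization, we subtract one random shift of mean zero from all coordinates at once.

Let the $X_i$ be independent, not necessarily centered, and scaled so that $\sum_i\mathbb E\|X_i\|^2=1$. Put

$$
S=\sum_i(X_i-\mathbb EX_i),\qquad z=\sqrt{2\log d-\log\log d},\qquad \psi(b)=\min(b^2/6,\,b).
$$

With $b_i=z\|X_i\|$, the shift is $\Gamma=z^{-1}\sum_i(\psi(b_i)-\mathbb E\psi(b_i))$. It satisfies $\mathbb E\Gamma=0$ and $\mathbb E\Gamma^2\le1$. For a fixed coordinate $j$ and a fixed sign, let

$$
y_i=\pm zX_{ij}-\psi(b_i),\qquad Z=\sum_i(y_i-\mathbb Ey_i)=z(\pm S_j-\Gamma).
$$

**A pointwise inequality.** For $|x|\le b$ and $y=x-\psi(b)$, define $g=b^2/2-(e^y-1-y)$. We use the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of Delyon (2009). It is strict for $x\ne0$, because

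$$
\frac{d}{dx}\Big(\log\big(1+x+\tfrac{x^2}3\big)-x+\tfrac{x^2}6\Big)=\frac{x^3}{9+9x+3x^2}.
$$

For $0<b\le6$, it shows that $g>0$ at $x=\pm b$, and concavity in $x$ extends this to $|x|\le b$. For $b\ge6$, we have $-2b\le y\le0$ and hence $g\ge b^2/2-2b\ge b^2/6$. By compactness,

$$
g\ge0\ \text{ always},\qquad g\ge cb^2\ \text{ if }b\ge\tfrac1{10}. \tag{14}
$$

**One summand.** Drop the index $i$, and let $\sigma^2=\mathbb Eb^2$ and $\mu=\mathbb Ee^y$. Since $\mu=1+\mathbb Ey+\sigma^2/2-\mathbb Eg$, the slack in the Gaussian bound on the exponential moment is

$$
s:=\frac{\sigma^2}2-\log\mathbb Ee^{y-\mathbb Ey}=\mathbb Eg+(\mu-1-\log\mu)\ge0. \tag{15}
$$

Let $Q$ be the tilted law with density $e^y/\mu$, and put $q=\mathbb E_{Q\otimes Q}\min((y-y')^2,1)$, where $y'$ is an independent copy. We show that $s$ and $q$ cannot both be small compared with $\sigma^2$.

Suppose that $s<\epsilon\sigma^2$ for a sufficiently small absolute $\epsilon$, and let $A=\{b\le1/10\}$. By (14) and (15), $\mathbb E[b^2;A^c]=O(\epsilon)\sigma^2$. It follows that $\sigma^2\le1/50$ and $\mathbb P(A^c)=O(\epsilon)$. Equation (15) also gives $|\mu-1|=O(\sqrt\epsilon)\sigma$.

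On $A$ we have $|y|\le1/5$, so $y^2\ge e^y-1-y=b^2/2-g$. On $A^c$ we have $|y|\le2b\le20b^2$. Hence

$$
\mathbb E[y^2;A]\ge\big(\tfrac12-O(\epsilon)\big)\sigma^2,\qquad 
|\mathbb E[y;A]|\le|\mu-1|+\frac{\sigma^2}2+O(\epsilon)\sigma^2\le\frac\sigma4 .
$$

For two independent copies under the original law, this gives

$$
\mathbb E[(y-y')^2;A\times A]=2\,\mathbb P(A)\,\mathbb E[y^2;A]-2\,\mathbb E[y;A]^2\ge\sigma^2/2 .
$$

The density of $Q$ is at least $1/2$ on $A$, so $q\ge\sigma^2/8$. In every case, then, $s+q\ge c\sigma^2$.

**The sum.** From now on, $s$ and $q$ denote the sums of these quantities over $i$, and $Q$ is the product of the tilted laws. Since $\sum_i\sigma_i^2=z^2$, we have $s+q\ge cz^2$.

The inequality of Esseen (1968; see Petrov, 1975, Chapter III) states that independent real variables $\xi_i$, with independent copies $\xi_i'$, satisfy

$$
\sup_r\,\mathbb P\Big(\sum_i\xi_i\in[r,r+1]\Big)\le C\Big(\sum_i\mathbb E\min\big((\xi_i-\xi_i')^2,1\big)\Big)^{-1/2}.
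$$

We apply it under $Q$, using anti-concentration after tilting as in Talagrand (1995). Splitting $[r,\infty)$ into unit intervals gives

$$
\mathbb P(Z\ge r)=e^{z^2/2-s}\,\mathbb E_Q[e^{-Z};Z\ge r]\le Ce^{z^2/2-r}e^{-s}\min(1,q^{-1/2})\le\frac Cz\,e^{z^2/2-r}.
$$

Let $R$ be the maximum of $(Z-z^2)_+$ over all $2d$ choices of coordinate and sign. Our choice of $z$ ensures that $de^{-z^2/2}\le z$, so a union bound gives $\mathbb P(R>u)\le Ce^{-u}$ for $u\ge0$. Since $0\le\|S\|\le z+\Gamma+R/z$ and $\mathbb E\Gamma=0$,

$$
\mathbb E\|S\|^2\le z^2+2\,\mathbb ER+\mathbb E(\Gamma+R/z)^2\le z^2+C .
$$

For the lower bound, take $X_i$ uniform on $\{\pm n^{-1/2}\}^d$ and let $n\to\infty$. The central limit theorem and Fatou's lemma give $K_{\rm ind}\ge\mathbb E\|\xi\|^2$ for a standard Gaussian vector $\xi$. The bound $\mathbb P(|\xi_1|>r)\ge ce^{-r^2/2}/(1+r)$ yields

$$
\mathbb P(\|\xi\|^2\le z^2-u)\le\exp(-ce^{u/2}),\qquad 0\le u\le z^2 .
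$$

Integrating over $u$ gives $\mathbb E\|\xi\|^2\ge z^2-C$, and therefore

$$
\boxed{K_{\rm ind}=2\log d-\log\log d+O(1).} \tag{16}
$$

## 6 The online learning bounds

Return to the filter of Section 2, and put $e_t=y_t-\hat y_t$ and $\theta_n=\sum_{t\le n}e_tx_t$. Expanding the squares turns (3) into

$$
2\langle u,\theta_n\rangle-K\|u\|_1^2\le\sum_{t\le n}(2e_t\hat y_t+e_t^2).
$$

Maximizing over $u$ shows that the guarantee is equivalent to

$$
\|\theta_n\|^2\le K\sum_{t\le n}(2e_t\hat y_t+e_t^2). \tag{17}
$$

With the potential (5), predict

$$
\hat y_t=\frac{\langle\nabla U(\theta_{t-1}),x_t\rangle}{2\bar K}.
$$

Then (2) gives $U(\theta_t)-U(\theta_{t-1})\le\bar K(2e_t\hat y_t+e_t^2)$, and summing proves (17) with $K=\bar K$. Each prediction needs one scalar convex minimization, since $\nabla U(x)=\lambda\sqrt t\,\varphi'(x/\sqrt t)$ at $t=t(x)$, and $\nabla U(0)=0$.

Conversely, take any learner satisfying (17) and any dyadic sequence $\varepsilon_tv_t$. Present $x_t=v_t/\|v_t\|$, or $x_t=0$ if $v_t=0$, and respond with $y_t=\hat y_t+\varepsilon_t\|v_t\|$. Then $\theta_n=\sum_t\varepsilon_tv_t$ and $\mathbb E[e_t\hat y_t]=0$, so the expectation of (17) is (1). Thus $K_{\rm dy}\le K_{\rm filt}\le\bar K$, and

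$$
\boxed{K_{\rm filt}=2\log d+3\log\log d+O(1).} \tag{18}
$$

The same potential improves the $p$-norm Perceptron. Suppose that $\|x_t\|\le R$, $y_t\in\{\pm1\}$, and $y_t\langle u,x_t\rangle\ge\gamma>0$ for some $\|u\|_1\le1$. Starting from $\theta=0$, predict the sign of $\langle\nabla U(\theta),x_t\rangle$, and add $y_tx_t$ to $\theta$ after each mistake. The linear term in (2) is nonpositive on a mistake, so after $m$ mistakes $\gamma^2m^2\le\|\theta\|^2\le U(\theta)\le\bar KR^2m$. Without knowing $R$ or $\gamma$, the algorithm therefore satisfies

$$
m\le\big(2\log(6d)+3\log\log(6d)+3\big)\frac{R^2}{\gamma^2}. \tag{19}
$$

## 7 Final remarks

Equations (13), (16) and (18) show that the factor $e$ in the classical bounds comes from the choice of the $p$-norm as potential. They also separate independent from adaptive summands, whose best constants differ by $4\log\log d+O(1)$. In particular, the constant $2\log(2d)$ given by the soft maximum for the first moment does not suffice for the second moment of a martingale in high dimension. We have not determined whether the bounded remainders converge. For independent matrices, (7) and (16) establish the leading term $2\log d$, but the second term remains open.
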